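# The Swendsen-Wang process mixes slowly only if phases coexist on a minor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gore and Jerrum showed that a first-order phase transition can make the Swendsen-Wang process for the ferromagnetic $Q$-state Potts model exponentially slow. We prove a converse. Fix $Q\ge2$, a temperature, and a graph $G$ with $m$ edges. Let $B$ be the logarithmic depth of the deepest valley in the histogram of the number of bonds, taken over all minors of $G$ at that temperature. Then the largest relaxation time of the process on a minor of $G$ lies between $\mathrm e^B/2m$ and $Q(2m)^{O(B+1)}$. So for fixed $Q$, on any minor-closed class, bounded valleys imply polynomial relaxation time, and the relaxation time is quasi-polynomial if and only if the valleys are polylogarithmic. Corresponding bounds hold for the heat-bath process of every positive distribution on the discrete cube that satisfies the FKG lattice condition, with boundary conditions in place of minors.

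## 1 Introduction

The Swendsen-Wang process [24] is a standard way of sampling from the ferromagnetic Potts model. Gore and Jerrum [15] proved that for $Q\ge3$ it can take exponential time. On the complete graph, at a suitable temperature, an ordered and a disordered phase share almost all of the probability, and the process rarely passes between them.

The same mechanism has since been found on tori for large $Q$ [4], on two-dimensional tori for $Q>4$ [13], and on random regular graphs for large $Q$ [12]. On the complete graph it operates over a whole interval of temperatures, in which one phase may be merely metastable [3, 11, 14]. For $Q=2$ the process mixes rapidly on every graph [16, 9]. These results fit the belief that a first-order transition is the only thing that can go seriously wrong. The usual numerical test for such a transition, due to Lee and Kosterlitz [17], is to measure the valley between two peaks of the energy histogram.

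A deep valley is clearly a bottleneck. The converse is not clear at all: the state space has exponentially many points, and there is no evident reason why a bottleneck should show in a one-dimensional statistic. The known general criteria do not settle the matter. Spatial mixing characterises *optimal* mixing on lattices [7, 20]. Spectral independence [1, 5] gives a polynomial bound whose degree grows with the size of the covariances. Both fail at continuous transitions as well as at first-order ones. Refinements reach certain critical points [2], but they are sufficient conditions only.

Our main result (Theorem 11) supplies the converse, provided boundary conditions are taken into account. A boundary condition forces some bonds to be present and others absent, so it replaces the graph by a minor. Let $G$ have $m$ edges, and let $B$ be the greatest logarithmic depth of a valley in the bond histogram of a minor of $G$. Let $T$ be the greatest relaxation time of the Swendsen-Wang process on a minor of $G$. Both are taken at the same $Q$ and the same temperature. We show that
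$$\frac{\mathrm e^B}{2m}\;\le\;T\;\le\;Q\,(21m)^{6000(B+2)}.$$
Thus a one-dimensional equilibrium quantity determines $\ln T$ up to logarithmic factors, for every graph and every temperature. Consequences for minor-closed classes are given in Corollary 12. The result is a case of a theorem about monotone systems (Theorem 10), which also covers the single-spin dynamics of the ferromagnetic Ising model with arbitrary fields.

The passage to minors cannot be avoided, as we show at the end of Section 4. We do not know whether the factor $\ln m$ between the exponents of the two bounds is needed. We have not tried to optimise the constants.

The proof is a localisation argument in the spirit of Lovász and Simonovits [19]. As in [1, 5], we reveal coordinates one at a time and follow the variance that survives. The new ingredient is a potential that rewards the two sides of a bottleneck for approaching each other in energy. We show that this potential can get stuck only when the two sides are adjacent or form two separate peaks. For different purposes, Feng, Guo and Zhang [9] compare increasing functions with the number of bonds, and Wu and Yang [26] apply Hölder's inequality across deletion and contraction.

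## 2 The Potts model

Let $G=(V,E)$ have $n$ vertices and $m\ge1$ edges. Loops and parallel edges are allowed. Fix an integer $Q\ge2$ and a coupling constant $K>0$. The Gibbs distribution gives $\sigma\in[Q]^V$ probability proportional to $\exp(-Kd(\sigma))$, where $d(\sigma)$ counts the edges whose ends have different spins.

### 2.1 Bonds and the Swendsen-Wang process

Put $p=1-\mathrm e^{-K}$. The random cluster distribution on sets $A\subseteq E$ of *bonds* is
$$\mu_G(A)\propto p^{|A|}(1-p)^{m-|A|}Q^{C(A)},$$
where $C(A)$ is the number of components of $(V,A)$. The two distributions are the marginals of a joint one [8]. Given $\sigma$, each monochromatic edge is a bond independently with probability $p$, and no other edge is. Given $A$, the components receive independent uniform spins. A step of the Swendsen-Wang process samples $A$ given $\sigma$, and then a new $\sigma$ given $A$.

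The *relaxation time* of a reversible chain is $1/(1-\lambda_2)$, where $\lambda_2$ is its second largest eigenvalue. We write $\tau_{\rm SW}(G)$ for that of the Swendsen-Wang process. Its mixing time is at least $(\tau_{\rm SW}-1)\ln2$ and at most $O\big((n\ln Q+Km)\,\tau_{\rm SW}\big)$; see [18, Chap. 12].

A *minor* of $G$ is obtained by deleting some edges and contracting others, keeping any loops and parallel edges that arise. Conditioning $\mu_G$ on the absence of the former edges and the presence of the latter gives $\mu_H$, for the resulting minor $H$, with the same $Q$ and $K$.

### 2.2 Valleys

The *bond histogram* of $G$ is the sequence $N_l=\mu_G(|A|=l)$. Given $\sigma$, the number of bonds has distribution $\mathrm{Bin}(m-d(\sigma),p)$. So the bond histogram is a reflected, rescaled and smoothed energy histogram.

A *valley* of a positive sequence $(N_l)$ is a triple $i<j<k$ with $N_j<\min\{N_i,N_k\}$. Its *depth* is
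$$\ln\frac{\min\{N_i,N_k\}}{N_j}.$$
Let $B(G)$ be the greatest depth of a valley in the bond histogram of a minor of $G$. If there are no valleys, put $B(G)=0$.

**Lemma 1** *A valley $(i,j,k)$ of a bond histogram has depth at most $(k-j)\ln Q$.*

**Proof** Adding a bond multiplies the weight by $v$ or $v/Q$, where $v=p/(1-p)$. By double counting, $\rho_l=N_{l+1}/N_l$ lies between $Q^{-1}v(m-l)/(l+1)$ and $v(m-l)/(l+1)$. Hence $\rho_{l'}\le Q\rho_l$ whenever $l\le l'$. Since $N_j<N_i$, some $l<j$ has $\rho_l<1$. Therefore $N_k/N_j\le Q^{k-j}$. ∎

### 2.3 Monotone systems

Call a distribution $\mu$ on $\Omega=\{0,1\}^m$ *monotone* if it is everywhere positive and satisfies the FKG lattice condition
$$\mu(\omega\vee\omega')\,\mu(\omega\wedge\omega')\ge\mu(\omega)\,\mu(\omega').$$
Examples are the random cluster distribution for any real $Q\ge1$, and the ferromagnetic Ising model with any couplings and fields [10]. The *heat-bath process* chooses a coordinate uniformly and resamples it given the others. We write $\tau(\mu)$ for its relaxation time.

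A *face* $F$ of $\Omega$ is obtained by fixing some coordinates, possibly none. The other coordinates are *free*. The conditional distribution $\mu_F$ is again monotone. Let $M(\omega)=\sum_e\omega_e$. The *histogram of $F$* is the distribution of $M$ under $\mu_F$, and $B(\mu)$ is the greatest depth of a valley in the histogram of a face (zero if there is none). Thus $B(\mu_G)=B(G)$.

## 3 From a bottleneck to a first-order transition

Throughout this section $\mu$ is monotone and $U$ is an increasing subset of $\Omega$, neither empty nor the whole of $\Omega$. We think of $U$ as one side of a bottleneck.

For a face $F$, put $Z_0=\mu(F\setminus U)$ and $Z_1=\mu(F\cap U)$, and define
$$u_\alpha=\frac{Z_\alpha}{Z_0+Z_1}\quad(\alpha=0,1),\qquad w(F)=\frac{Z_0Z_1}{Z_0+Z_1}.$$
We say that $F$ is *split* if $w(F)>0$. In that case $F\setminus U$ and $F\cap U$ are its *phases*. A subscript $0$ or $1$ on a probability, expectation or covariance denotes conditioning on the corresponding phase. Put
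$$\overline M_\alpha=\mathrm E_\alpha M,\qquad g=g(F)=\overline M_1-\overline M_0 .$$
The gap $g$ plays the part of a latent heat. Finally, let
$$\partial(F)=\sum\min\{\mu(\omega),\mu(\omega')\},$$
where the sum is over pairs $\omega\in F\setminus U$, $\omega'\in F\cap U$ that differ in one coordinate. Our aim is to bound $w(\Omega)=\mu(U)(1-\mu(U))$ in terms of $\partial(\Omega)$.

**Lemma 2** *Let $F$ be split.*

(i) *$\mathrm E_1\varphi\ge\mathrm E_0\varphi$ for every increasing function $\varphi$, and $g\ge1$.*

(ii) *If $g<3/2$, then $w(F)\le2\,\partial(F)$.*

**Proof** The FKG inequality [10] for $\mu_F$ gives the first assertion. By Strassen's theorem [23], the two phases can therefore be coupled so that $\omega\le\omega'$. The two points are distinct, so their Hamming distance $M(\omega')-M(\omega)$ is a positive integer. Its mean is $g$, which proves (i).

If $g<3/2$, the distance is 1 with probability at least $1/2$. Any given pair has probability at most
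$$\min\{\mu(\omega)/Z_0,\ \mu(\omega')/Z_1\}\le\min\{\mu(\omega),\mu(\omega')\}/w(F).$$
Summing over pairs at distance 1 gives (ii). ∎

The plan is as follows. We should like to cut $\Omega$ into faces with small gap, without losing too much of $w$. Revealing a coordinate loses some of $w$, because it gives information about the phase. But the loss falls on the outcomes that favour one phase, and on the remaining outcomes the two phases tend to move towards each other. They can fail to move only if each is already concentrated in $M$. We make this precise by multiplying $w$ by a reward for closeness.

Let $h$ be a positive function on split faces, and let $r\ge2$. Put $W(F)=w(F)h(F)^r$ if $F$ is split, and $W(F)=0$ otherwise. A free coordinate $e$ cuts $F$ into two faces $F^{e,0}$ and $F^{e,1}$. Call a split face *final* if
$$W(F^{e,0})+W(F^{e,1})<W(F)\quad\text{for every free coordinate }e .$$
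Start from $\Omega$, and repeatedly cut any split face that is not final along a coordinate that violates this inequality. The sum of $W$ never decreases. We end with a family $\mathcal F$ of disjoint final faces such that
$$W(\Omega)\le\sum_{F\in\mathcal F}W(F).\tag{1}$$

The next lemma is the central step.

**Lemma 3** *Let $F$ be final. Let $f$ be a function on $F$ such that, on every split face $F'\subseteq F$,*
$$\mathrm E[f\mid F'\setminus U]+\mathrm E[f\mid F'\cap U]\le h(F'),$$
*with equality when $F'=F$. Then, on $F$,*
$$\mathrm{Cov}_0(f,M)\le\frac{u_1\,g\,h(F)}{r},\qquad-\mathrm{Cov}_1(f,M)\le\frac{u_0\,g\,h(F)}{r}.$$

**Proof** Fix a free coordinate $e$. Let $q_\alpha(v)=\Pr_\alpha(\omega_e=v)$ and $b_e=q_1(1)-q_0(1)$. By Lemma 2(i), $b_e\ge0$. Write $w,h$ for the values on $F$, and $w_v,h_v$ for those on $F^{e,v}$.

Suppose that $b_e=0$. Then $q_0=q_1$, both halves are split, and $w_v=q_1(v)w$. The hypothesis on $f$ gives $\sum_vq_1(v)h_v\ge h$. By Jensen's inequality, $\sum_vw_vh_v^r\ge wh^r$, which is impossible because $F$ is final. So $b_e>0$.

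We claim that
$$\mathrm{Cov}_0(f,\omega_e)\le u_1b_eh/r.\tag{2}$$
Put $V=q_0(0)q_0(1)$. If $V=0$ the covariance vanishes, so assume $V>0$. In the sums below, $v$ ranges over the values with $q_1(v)>0$. For these, $F^{e,v}$ is split, and
$$\frac{w}{w_v}=\frac{u_1}{q_0(v)}+\frac{u_0}{q_1(v)}.$$
Consequently
$$\sum_vq_1(v)^2\,\frac{w}{w_v}=u_0+u_1\sum_v\frac{q_1(v)^2}{q_0(v)}=1+\frac{u_1b_e^2}{V}.$$
Apply Hölder's inequality with weights $1/r$, $1/r$ and $1-2/r$, and use the fact that $F$ is final:
$$\sum_vq_1(v)h_v\le\Big(\sum_v\frac{w_v}{w}h_v^r\Big)^{1/r}\Big(\sum_vq_1(v)^2\frac{w}{w_v}\Big)^{1/r}\Big(\sum_vq_1(v)\Big)^{1-2/r}\le h\Big(1+\frac{u_1b_e^2}{rV}\Big).$$
On the other hand, the hypothesis on $f$ gives
$$\sum_vq_1(v)h_v\ge\mathrm E_1f+\sum_vq_1(v)\,\mathrm E_0[f\mid\omega_e=v]=h+\frac{b_e}{V}\,\mathrm{Cov}_0(f,\omega_e).$$
Comparing the two bounds and dividing by $b_e/V>0$ proves (2).

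Exchanging the phases changes the sign of $b_e$ in the last display, and yields $-\mathrm{Cov}_1(f,\omega_e)\le u_0b_eh/r$. Now sum over the free coordinates, noting that $\sum_eb_e=g$. ∎

As an illustration, take $h=1/g$. On a final face with gap $g$, use $f=1/g+M/g^2$ off $U$ and $f=1/g-M/g^2$ on $U$. The lemma then says that $\mathrm{Var}_\alpha M\le u_{1-\alpha}g^2/r$. For large $r$, the histogram consists of two narrow peaks. However, a variance bound certifies a valley of depth only about $\ln r$, while the reward $h^r$ varies by as much as $m^r$. To get depth proportional to the exponent we use exponential moments.

Fix real numbers $L,S\ge2$ with $L\le Sm$. From now on,
$$a=48L,\qquad\Theta=48S,\qquad r=60 .$$
On a split face, for $0<\theta\le\Theta$ and real $c$, put
$$x_0=\mathrm E_0\,\mathrm e^{\theta(M-c)},\quad x_1=\mathrm E_1\,\mathrm e^{-\theta(M-c)},\quad y_0=\mathrm E_0\,\mathrm e^{-4\theta(M-c)},\quad y_1=\mathrm E_1\,\mathrm e^{4\theta(M-c)} .$$
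Let $x=x_0+x_1$ and $y=y_0+y_1$, and define
$$h(F)=\sup_{\theta,c}\ \theta^a\,\frac{x^2}{y}.\tag{3}$$
Here $x$ rewards the tails of the phases that point towards each other, and $y$ penalises those that point away. The factor $\theta^a$ rewards a small scale.

**Claim 4** *The supremum in (3) is attained, and $2\big(a/(\mathrm e^3m)\big)^a\le h(F)\le2\Theta^a$.*

**Proof** Lemma 2(i) and Jensen's inequality give $x_0\le y_1^{1/4}$ and $x_1\le y_0^{1/4}$. Hence $x\le2(y/2)^{1/4}$ and $x^2/y\le2(y/2)^{-1/2}$. Lemma 2(i) also gives $y\ge2\,\mathrm E_0\cosh(4\theta(M-c))\ge2$. This proves the upper bound.

It also shows that $\theta^ax^2/y$ tends to zero as $\theta\to0$, uniformly in $c$. The same holds as $|c|\to\infty$, uniformly for $\theta$ bounded away from zero. So the supremum is attained.

For the lower bound, take $c=m/2$ and $\theta=a/m\le\Theta$. Then $x\ge2\mathrm e^{-a/2}$ and $y\le2\mathrm e^{2a}$. ∎

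**Proposition 5** *Let $F$ be final for the reward (3), with $g\ge3/2$. Put $\ell=\min\{L,Sg\}$. Then:*

(i) *$\Pr_\alpha\big(|M-\overline M_\alpha|\ge g/6\big)\le\mathrm e^{-\ell}$ for $\alpha=0,1$;*

(ii) *the histogram of $F$ has a valley $(i,j,k)$ of depth greater than $\ell-1$, with $k-j\le g$.*

**Proof** Let $\theta,c$ attain the supremum in (3), and put $D=\theta g$. To treat the phases symmetrically, define
$$X_0=\overline M_0-M,\qquad X_1=M-\overline M_1,\qquad d_0=c-\overline M_0,\qquad d_1=\overline M_1-c .$$
Thus $d_0+d_1=g$. Let $\Lambda_\alpha(t)=\ln\mathrm E_\alpha\mathrm e^{tX_\alpha}$. This function is convex, with $\Lambda_\alpha(0)=\Lambda_\alpha'(0)=0$. Hence
$$0\le\Lambda_\alpha(t)\le t\Lambda_\alpha'(t)\quad\text{for all real }t.\tag{4}$$
In this notation,
$$\ln x_\alpha=-\theta d_\alpha+\Lambda_\alpha(-\theta),\qquad\ln y_\alpha=4\theta d_\alpha+\Lambda_\alpha(4\theta).\tag{5}$$
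Put $\xi_\alpha=2x_\alpha/x$ and $\eta_\alpha=y_\alpha/y$, so that $\xi_0+\xi_1=2$ and $\eta_0+\eta_1=1$.

*Step 1: applying Lemma 3.* Let $\lambda=x/y$, evaluated on $F$, and define
$$f=\begin{cases}\theta^a\big(2\lambda\,\mathrm e^{\theta(M-c)}-\lambda^2\mathrm e^{-4\theta(M-c)}\big)&\text{off }U,\\[2pt]\theta^a\big(2\lambda\,\mathrm e^{-\theta(M-c)}-\lambda^2\mathrm e^{4\theta(M-c)}\big)&\text{on }U.\end{cases}$$
Let $F'\subseteq F$ be split, and let $x',y'$ be its values of $x,y$ at the same $\theta,c$. The two conditional means of $f$ on $F'$ add up to
$$\theta^a(2\lambda x'-\lambda^2y')\le\theta^ax'^2/y'\le h(F'),$$
with equality when $F'=F$. So Lemma 3 applies. We have $h(F)=\theta^a\lambda x=\theta^a\lambda^2y$, and $\mathrm{Cov}_\alpha(\mathrm e^{tX_\alpha},X_\alpha)=\mathrm e^{\Lambda_\alpha(t)}\Lambda_\alpha'(t)$. The conclusion of the lemma therefore reads
$$\xi_\alpha\,|\Lambda_\alpha'(-\theta)|+\eta_\alpha\,\Lambda_\alpha'(4\theta)\le\frac{u_{1-\alpha}\,g}{r}\qquad(\alpha=0,1).\tag{6}$$
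Both terms on the left are non-negative.

*Step 2: optimality of $c$ and $\theta$.* By (5), stationarity of $\ln(\theta^ax^2/y)$ in $c$ says that $\xi_0+4\eta_0=\xi_1+4\eta_1$. The two sides add up to 6, so
$$\xi_\alpha+4\eta_\alpha=3,\qquad\text{and hence}\qquad\tfrac14\le\eta_\alpha\le\tfrac34.\tag{7}$$
If $\theta<\Theta$, then stationarity in $\theta$, together with (6) and (7), gives
$$\frac a\theta=3g-\sum_\alpha\xi_\alpha|\Lambda_\alpha'(-\theta)|+4\sum_\alpha\eta_\alpha\Lambda_\alpha'(4\theta)\le3g+\frac{4g}{r}\le4g .$$
So $D\ge12L$ in this case. If $\theta=\Theta$, then $D=48Sg$. In both cases,
$$D\ge12\ell\ge24.\tag{8}$$

*Step 3: the outer tails.* From (4), (6) and (7),
$$0\le\Lambda_\alpha(4\theta)\le16D/r.\tag{9}$$
Put $\varepsilon=\tfrac15\mathrm e^{-D/12}$. By Markov's inequality and (8),
$$\Pr\nolimits_\alpha(X_\alpha\ge g/6)\le\exp\Big(\frac{16D}{60}-\frac{2D}{3}\Big)=\mathrm e^{-2D/5}\le\varepsilon.\tag{10}$$

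*Step 4: the inner tails.* By (7), $|\ln(y_1/y_0)|\le\ln3$. With (5) and (9), this gives
$$\theta\,|d_1-d_0|\le\tfrac12+4D/r .$$
Choose $\beta\in\{0,1\}$ with $x_\beta=\max\{x_0,x_1\}$. Then $\xi_\beta\ge1$, so (4) and (6) give $\Lambda_\beta(-\theta)\le D/r$. For either value of $\alpha$ we have $\xi_\alpha\ge x_\alpha/x_\beta$. Therefore, by (5),
$$\frac{\mathrm e^{\Lambda_\alpha(-\theta)}}{\xi_\alpha}\le\exp\big(\theta(d_\alpha-d_\beta)+\Lambda_\beta(-\theta)\big)\le\mathrm e^{1/2+5D/r}=\mathrm e^{1/2+D/12}.$$
Since $X_\alpha$ has mean zero, (6) now yields
$$\mathrm E_\alpha\big[-X_\alpha(\mathrm e^{-\theta X_\alpha}-1)\big]=\mathrm e^{\Lambda_\alpha(-\theta)}\,|\Lambda_\alpha'(-\theta)|\le\mathrm e^{1/2+D/12}\,\frac{u_{1-\alpha}\,g}{60}.$$
The variable in square brackets is non-negative. It is at least $(g/6)(\mathrm e^{D/6}-1)$ when $X_\alpha\le-g/6$. Hence, using (8),
$$\Pr\nolimits_\alpha(X_\alpha\le-g/6)\le u_{1-\alpha}\,\frac{\mathrm e^{1/2+D/12}}{10\,(\mathrm e^{D/6}-1)}\le u_{1-\alpha}\,\varepsilon.\tag{11}$$
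Part (i) follows from (8), (10) and (11). The factor $u_{1-\alpha}$ in (11) is important. It ensures that a rare phase is not buried under the tail of the other.

*Step 5: the valley.* By (i), at least half of each phase lies in an open interval of length $g/3$ centred on its mean. Such an interval contains at most $g/3+1\le g$ integers. So the histogram $(N_l)$ of $F$ has levels $i$ and $k$ with
$$|i-\overline M_0|<g/6,\quad N_i\ge\frac{u_0}{2g},\qquad|k-\overline M_1|<g/6,\quad N_k\ge\frac{u_1}{2g}.$$
The interval $[\overline M_0+g/6,\ \overline M_1-g/6]$ has length $2g/3\ge1$, so it contains at least $g/3$ integers. By (11), its probability is at most $2u_0u_1\varepsilon$. It therefore contains a level $j$ with $N_j\le6u_0u_1\varepsilon/g$. Then $i<j<k$ and $k-j\le g$, and
$$\frac{\min\{N_i,N_k\}}{N_j}\ge\frac1{12\varepsilon}=\frac5{12}\,\mathrm e^{D/12}>\mathrm e^{\ell-1}.$$
This proves (ii). ∎

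Note that the two peaks in Proposition 5 are the two sides of the given set $U$, restricted to $F$. When deep valleys are excluded, we obtain an isoperimetric inequality.

**Proposition 6** *Let $B=B(\mu)$. Let $s\ge0$ be such that every valley $(i,j,k)$ of every face has depth at most $s(k-j)$, and put $R=\mathrm e^3(s+2)m/(B+2)$. Then*
$$\mu(U)(1-\mu(U))\le2R^{2880(B+2)}\,\partial(\Omega).$$

**Proof** Take $L=B+2$ and $S=s+2$. Since $B\le sm$, we have $L\le Sm$. By Claim 4, the ratio of any two values of $h$ is at most $R^{48L}$. So (1) gives
$$w(\Omega)\le R^{2880L}\sum_{F\in\mathcal F}w(F).$$
If some $F\in\mathcal F$ had $g\ge3/2$, Proposition 5 would give a valley with $k-j\le g$ and depth greater than $\min\{B,sg\}$. This is impossible. Hence $w(F)\le2\partial(F)$ for every $F\in\mathcal F$, by Lemma 2(ii). The faces in $\mathcal F$ are disjoint, so $\sum_F\partial(F)\le\partial(\Omega)$. ∎

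A valley may separate a dominant phase from a very rare one, as happens in a metastable regime. By fixing further coordinates we can give both sides substantial probability.

**Proposition 7** *Suppose that on every face each free coordinate takes each value with probability at least $\delta$. If $B=B(\mu)>0$, there are a face $F$ and an integer $j$ such that*
$$\mu_F(M<j)\ge\delta/3,\qquad\mu_F(M>j)\ge\delta/3,\qquad\mu_F(M=j)\le\mathrm e^{-B}.$$

**Proof** Let $j$ be the middle level of a deepest valley. For any face, write $Z_<$, $Z_=$ and $Z_>$ for the $\mu$-measures of its parts on which $M<j$, $M=j$ and $M>j$. Let $F$ be minimal among the faces with
$$\min\{Z_<,Z_>\}>0\qquad\text{and}\qquad Z_=\le\mathrm e^{-B}\min\{Z_<,Z_>\}.$$
Assume that $Z_>\le Z_<$ on $F$; the other case is symmetric. Cut $F$ along any free coordinate. If $Z_>\le Z_<$ held in both halves, then by averaging one of them would satisfy the displayed conditions. This contradicts minimality, so some half has $Z_<<Z_>$. That half has measure at most $2Z_>(F)+Z_=(F)\le3Z_>(F)$. It also has measure at least $\delta\mu(F)$, and the result follows. ∎

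## 4 Dynamics

We need two facts about Markov chains. Both are essentially known, and we include the short arguments in the form we use. The first combines the conductance bound of Sinclair and Jerrum [22] with Nacu's observation [21] that a monotone chain has an increasing second eigenfunction.

**Lemma 8** *Let $\mu$ be monotone and $\Gamma\ge1$. If $\mu(U)(1-\mu(U))\le\Gamma\,\partial(\Omega)$ for every increasing set $U$, then $\tau(\mu)\le32m^2\Gamma^2$.*

**Proof** The transition operator $P$ is an average of orthogonal projections, so its eigenvalues are non-negative. By the lattice condition, it maps increasing functions to increasing functions. We may assume that $\lambda_2>0$. Let $\psi$ be an eigenfunction for $\lambda_2$.

For large $C$, both $CM$ and $CM+\psi$ are increasing. At least one of them, say $\varphi$, has non-zero projection on the eigenspace of $\lambda_2$. This projection is the limit of $\lambda_2^{-t}P^t(\varphi-\mathrm E\varphi)$, so it is an increasing eigenfunction.

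The proof of the conductance bound (see [22] or [18, Chap. 13]) gives $1-\lambda_2\ge\Phi^2/2$. Here $\Phi$ is the minimum, over the upper level sets $U$ of that eigenfunction, of the stationary flow out of $U$ divided by $\min\{\mu(U),1-\mu(U)\}$. These sets are increasing. The flow is at least $\partial(\Omega)/2m$, and the denominator is at most $2\mu(U)(1-\mu(U))$. So $\Phi\ge1/(4m\Gamma)$. ∎

The second fact is a form of Ullrich's comparison theorem [25].

**Lemma 9** *$\tau(\mu_G)/m\le\tau_{\rm SW}(G)\le Q\,\tau(\mu_G)$.*

**Proof** The chains $\sigma\to A\to\sigma'$ and $A\to\sigma\to A'$ have the same non-zero eigenvalues. The second has Dirichlet form $\mathrm E\,\mathrm{Var}(f\mid\sigma)$, for $f$ a function of $A$. The heat-bath process has Dirichlet form $m^{-1}\sum_e\mathrm E\,\mathrm{Var}(f\mid A\setminus\{e\})$.

Put $I_e=\mathrm E\,\mathrm{Var}(f\mid\sigma,A\setminus\{e\})$. The bonds are independent given $\sigma$. So the law of total variance and the Efron-Stein inequality [6] give
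$$\max_eI_e\le\mathrm E\,\mathrm{Var}(f\mid\sigma)\le\sum_eI_e .$$
Given $A\setminus\{e\}$, let $\rho$ be the probability that $e$ is monochromatic. Then $e$ is a bond with probability $p\rho$, which equals either $p$ or $p/(p+Q(1-p))$. The contributions of this value of $A\setminus\{e\}$ to $I_e$ and to $\mathrm E\,\mathrm{Var}(f\mid A\setminus\{e\})$ are in the ratio
$$\frac{\rho\,p(1-p)}{p\rho(1-p\rho)}=\frac{1-p}{1-p\rho}\in[Q^{-1},1].$$
Hence the first Dirichlet form lies between $Q^{-1}$ and $m$ times the second. ∎

**Theorem 10** *Let $\mu$ be a monotone distribution on $\{0,1\}^m$, and let $B=B(\mu)$.*

(i) *$\tau(\mu)\le(21m)^{6000(B+2)}$.*

(ii) *If $s\ge0$ and every valley $(i,j,k)$ of every face has depth at most $s(k-j)$, then*
$$\tau(\mu)\le\Big(\frac{21(s+2)m}{B+2}\Big)^{6000(B+2)}.$$

(iii) *Some face $F$ has $\tau(\mu_F)\ge\mathrm e^B/2$.*

**Proof** Put $L=B+2$. Proposition 6 and Lemma 8 give $\tau(\mu)\le128m^2R^{5760L}$. The function $t\mapsto(\mathrm e^3(s+2)m/t)^t$ is increasing for $2\le t\le(s+2)m$. So $R^L\ge\mathrm e^6m^2\ge128m^2$. This proves (ii). Part (i) is the case $s=B$, which is always admissible.

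For (iii) we may assume that $B>0$. Take a face with a valley $(i,j,k)$ of depth $B$, and use the indicator of $\{M<j\}$ as a test function. Its variance is at least $\frac12\min\{N_i,N_k\}$. Every transition out of this set lands on level $j$, so its Dirichlet form is at most $N_j$. ∎

The proof of (iii) applies to any reversible chain that changes $M$ by at most one in a step. It applies even to a chain that resamples the whole configuration perfectly within each level of $M$.

We now return to the Potts model.

**Theorem 11** *Let $Q\ge2$ be an integer, let $K>0$, and let $G$ be a graph with $m\ge1$ edges. Put $B=B(G)$. Then*
$$\tau_{\rm SW}(G)\le Q\,(21m)^{6000(B+2)}\qquad\text{and}\qquad\tau_{\rm SW}(G)\le Q\Big(\frac{21(\ln Q+2)m}{B+2}\Big)^{6000(B+2)}.$$
*Conversely, some minor $H$ of $G$ has $\tau_{\rm SW}(H)\ge\mathrm e^B/2m$, at the same $Q$ and $K$.*

**Proof** Apply Theorem 10 to $\mu_G$, whose faces correspond to the minors of $G$. By Lemma 1 we may take $s=\ln Q$ in part (ii). Lemma 9 transfers each bound to the Swendsen-Wang process. ∎

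Every minor $H$ of $G$ has $B(H)\le B(G)$, so the two-sided bound in the Introduction follows.

Proposition 7 applies to $\mu_G$ with $\delta=\min\{p/Q,\,1-p\}$. So suppose that $\tau_{\rm SW}(G)>Q(21m)^{6000(b+2)}$ for some $b\ge0$. Then some minor of $G$, at the same temperature, has a level $j$ with
$$\Pr(|A|<j)\ge\delta/3,\qquad\Pr(|A|>j)\ge\delta/3,\qquad\Pr(|A|=j)\le\mathrm e^{-b}.$$
For $b$ large compared with $\ln(m/\delta)$, this is a mixed phase of the kind found on the complete graph in [15].

**Corollary 12** *Fix an integer $Q\ge2$, a minor-closed class of graphs, and any set of positive coupling constants. Let $T(m)$ and $B(m)$ be the suprema of $\tau_{\rm SW}(G)$ and $B(G)$, over these couplings and over the graphs in the class with at most $m$ edges. Then:*

(i) *if $B(m)$ is bounded, $T(m)$ is bounded by a polynomial;*

(ii) *$T(m)\le\exp\big((\ln m)^{O(1)}\big)$ if and only if $B(m)\le(\ln m)^{O(1)}$;*

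(iii) *for $\gamma>0$, $T(m)=\exp\big(m^{\gamma+o(1)}\big)$ if and only if $B(m)=m^{\gamma+o(1)}$;*

(iv) *$T(m)=\mathrm e^{o(m)}$ if and only if $B(m)=o(m)$.*

**Proof** Theorem 11 gives
$$B(m)-\ln(2m)\le\ln T(m)\le\ln Q+6000\,(B(m)+2)\ln(21m),$$
which proves (i)–(iii) and the "only if" part of (iv). For the remaining part, use the second upper bound in the theorem. It is increasing in $m$, and also in $B$ over the range $B\le m\ln Q$ allowed by Lemma 1. Its logarithm is $o(m)$ when $B=o(m)$. ∎

We close with three remarks.

First, the histogram of $G$ alone is not enough. Take the example of [15] on $K_n$, and add $n^6$ disjoint edges. The relaxation time is still $\exp(\Omega(\sqrt n\,))$. The new edges add to $|A|$ an independent binomial variable whose variance has order $n^5$. The histogram is a mixture of shifts of this binomial by at most $n^2$. It increases up to a window of length $n^2$, decreases after it, and varies by a factor $1+o(1)$ inside it. So its valleys have depth $o(1)$.

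Second, the criterion tolerates critical fluctuations. The Curie-Weiss Ising distribution $\mu\propto\exp\big((2M-m)^2/(2m+2)\big)$ lies in the critical window, and the variance of $M$ has order $m^{3/2}$. On a face with $k$ free coordinates, the logarithm of the histogram has second differences at most $4/(m+1)-4/(k+1)\le0$. So $B(\mu)=0$.

Third, the results stop short of characterising polynomial relaxation time on a minor-closed class. Valleys of bounded depth are sufficient, and valleys of depth $O(\ln m)$ are necessary. We do not know whether $\tau(\mu)\le m^{O(1)}\mathrm e^{O(B)}$ holds for all monotone $\mu$, which would close this gap.
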